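# Identifying Latent Conjunctive Bayesian Networks: Necessary and Sufficient Conditions under Any Attribute Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cognitive diagnostic models infer which skills a student has mastered from responses to test items. A latent conjunctive Bayesian network (LCBN) describes $K$ hierarchically ordered skills with only $K$ parameters. The available identifiability conditions for the LCBN-based DINA model are borrowed from a larger model, and were shown to be exact only for a linear hierarchy. We give a condition that is necessary and sufficient under every hierarchy when the $\mathbf Q$-matrix is complete. After prerequisites are filled in and one pure item is deleted for each attribute without prerequisites, the columns must be distinct and must each contain at least two ones. The same condition is exact when the $\mathbf Q$-matrix is unknown. It admits designs that were previously excluded, and it reveals a missing case in the earlier theorem. We extend the characterization to a broad class of incomplete $\mathbf Q$-matrices and find all hierarchies for which completeness is necessary. We also determine the length of the shortest identifiable test to within four items; it can be logarithmic in $K$. For unrestricted $\mathbf Q$-matrices, deciding identifiability is coNP-hard.

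## 1 Introduction

A diagnostic test is meant to report which of several skills a student possesses. Cognitive diagnostic models represent these skills by binary latent *attributes*, and a $\mathbf Q$-matrix (Tatsuoka, 1983) lists the attributes that each item calls for. In the widely used DINA measurement model (Junker and Sijtsma, 2001), a student answers correctly, apart from slips and guesses, exactly when all the listed attributes are mastered.

Skills are often learned in order. An *attribute hierarchy* (Leighton et al., 2004) records the prerequisite relations among them. The usual model for a hierarchy gives each permissible skill pattern its own proportion (Templin and Bradshaw, 2014). Building on Beerenwinkel et al. (2007), Lee and Gu (2023) introduced the LCBN, which uses one parameter per attribute.

Theorem 1 of Lee and Gu (2023) states sufficient conditions for strict identifiability of the LCBN-based DINA model. One of them is completeness, which asks for a dedicated item for each attribute. Their Proposition 1 shows that the conditions are exact for a linear hierarchy, and other hierarchies are left open. Their proof passes through the unstructured model of Gu and Xu (2023), so it cannot benefit from the conditional independence in an LCBN.

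We work with the LCBN directly and obtain four results.

1. For every hierarchy and every complete $\mathbf Q$-matrix, one easily checked condition is necessary and sufficient for identifiability. This remains true when the $\mathbf Q$-matrix is unknown (Theorem 1). The result relaxes the earlier requirement on ancestor attributes. It also corrects the earlier theorem, whose conditions admit some nonidentifiable designs (Example 2).
2. An exact characterization persists under an assumption much weaker than completeness, which allows tests with no single-attribute item (Theorem 2).
3. For every hierarchy, the length of the shortest identifiable test is within four of the 2-dimension of the hierarchy (Theorem 3).
4. With no assumption on the $\mathbf Q$-matrix, deciding identifiability is coNP-hard (Theorem 4). An efficiently checkable criterion therefore needs some such assumption, unless P = NP.

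Section 2 sets up the model and discusses related work. Sections 3 and 4 treat complete and incomplete $\mathbf Q$-matrices, and Section 5 concludes. All proofs are in the Supplementary Material.

## 2 The LCBN-based DINA Model

### 2.1 Cognitive diagnosis with a conjunctive hierarchy

Write $[n]=\{1,\dots,n\}$. A student has responses $\mathbf R\in\{0,1\}^J$ and attributes $\boldsymbol\alpha\in\{0,1\}^K$. A hierarchy $\mathcal E$ is a transitive acyclic relation on $[K]$, where $k\to\ell$ means that $k$ is a direct or indirect prerequisite of $\ell$. We write $k\preceq\ell$ if $k=\ell$ or $k\to\ell$, and put $\mathrm{an}(k)=\{\ell:\ell\preceq k\}$. The set of patterns $\boldsymbol\alpha$ that respect $\mathcal E$ is $\mathcal A(\mathcal E)$.

The LCBN with parameters $\boldsymbol t\in(0,1)^K$ is the Bayesian network with

$$\mathbb P(\alpha_k=1\mid \alpha_\ell,\ \ell\to k)=t_k\prod_{\ell\to k}\alpha_\ell .$$

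Let $\mathbf Q=(q_{j,k})$ be a $J\times K$ binary matrix with no zero row. Given $\boldsymbol\alpha$, the responses are independent and

$$\mathbb P(R_j=1\mid\boldsymbol\alpha)=g_j+c_j\xi_j,\qquad \xi_j=\prod_{k:\,q_{j,k}=1}\alpha_k,\qquad c_j=1-s_j-g_j .$$

The slipping and guessing parameters satisfy $0<g_j<1-s_j<1$. We call $(\mathbf Q,\mathcal E)$ the *design*.

### 2.2 A representation by independent variables

Define the attributes needed by item $j$, and the items that need attribute $k$, as

$$D_j=\bigcup_{k:\,q_{j,k}=1}\mathrm{an}(k),\qquad N_k=\{j:k\in D_j\}.$$

These sets are the rows and columns of the *densified* version of $\mathbf Q$ (Gu and Xu, 2023). We call $N_1,\dots,N_K$ the *columns* of the model, and say that $\mathbf Q$ is densified if it equals its densified version. Row $j$ of the *sparsified* version keeps only the maximal elements of $D_j$. Items $i$ and $j$ *overlap* if $D_i\cap D_j\neq\varnothing$. Note that $k\preceq\ell$ implies $N_\ell\subseteq N_k$.

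Let $Z_k\sim\text{Bernoulli}(t_k)$ be independent. The recursion $\alpha_k=Z_k\prod_{\ell\to k}\alpha_\ell$ generates the LCBN, and it gives

$$\xi_j=\prod_{k\in D_j}Z_k. \tag{1}$$

The response distribution therefore depends on the design only through its columns. For $S\subseteq[J]$, put $X_S=\prod_{j\in S}(R_j-g_j)$. Conditional independence and (1) yield

$$F(S):=\mathbb E X_S=\prod_{j\in S}c_j\prod_{k:\,N_k\cap S\neq\varnothing}t_k>0. \tag{2}$$

### 2.3 Comparison with existing work

Most identifiability results for DINA leave the attribute distribution unstructured. Gu and Xu (2019) settled the case of a known $\mathbf Q$-matrix and no hierarchy, and Gu and Xu (2023) studied hierarchies. For incomplete $\mathbf Q$-matrices, Gu and Xu (2020) identify proportions grouped over indistinguishable patterns. Lin and Xu (2026) recently gave conditions that identify the $\mathbf Q$-matrix as well, without single-attribute items. Our theorems cover designs for which the unstructured model is not identifiable even after grouping (Examples 1 and 3).

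Several of our tools have precedents. Shifting moments by item parameters is the device of Xu (2017). Formula (2) is analogous to the product formula for noisy-OR networks (Heckerman, 1990), which Halpern and Sontag (2013) combine with triples of observed variables to learn a network of known structure. Our main additional step uses the correlation inequality of Fortuin et al. (1971). It shows that a competing model with incorrect guessing parameters must have extra attributes.

## 3 Identifiability of LCBNs with a Complete Q-matrix

A *competitor* of the model $(\mathbf Q,\mathcal E,\boldsymbol s,\boldsymbol g,\boldsymbol t)$ is an LCBN-based DINA model $(\bar{\mathbf Q},\bar{\mathcal E},\bar{\boldsymbol s},\bar{\boldsymbol g},\bar{\boldsymbol t})$, with $\bar K$ attributes, that gives the same distribution of $\mathbf R$. Barred symbols always refer to the competitor.

**Definition 1.** A design is *strictly identifiable* if, for every $(\boldsymbol s,\boldsymbol g,\boldsymbol t)$, the only competitor with $\bar{\mathbf Q}=\mathbf Q$ and $|\mathcal A(\bar{\mathcal E})|\le|\mathcal A(\mathcal E)|$ is the model itself. It is *identifiable given the hierarchy* if this holds among competitors with $\bar{\mathbf Q}=\mathbf Q$ and $\bar{\mathcal E}=\mathcal E$.

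The first notion is that of Lee and Gu (2023). A *root* is an attribute with no prerequisite. A root is an *ancestor* if it has a successor, and a *singleton* otherwise. A *leaf* has a prerequisite but no successor. Theorem 1 of Lee and Gu (2023) asserts strict identifiability under the following conditions.

- **$A$ (completeness).** For each attribute $k$, there is an item $p_k$ with $D_{p_k}=\mathrm{an}(k)$.
- **$B_0$.** The sparsified matrix measures each ancestor and each leaf at least twice, and each singleton at least three times.
- **$C_0$.** The singletons have distinct columns in $\mathbf Q$ after rows $p_1,\dots,p_K$ are deleted.

Our conditions make sense for any design. Call item $j$ *pure* for $k$ if $D_j=\{k\}$, which forces $k$ to be a root. For each attribute that has a pure item, choose one as its *anchor*; the choice is immaterial. Let $O$ be the set of items that are not anchors, and put $N_k^\circ=N_k\cap O$.

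- **$B$.** The sets $N_1^\circ,\dots,N_K^\circ$ are distinct, and each has at least two elements.
- **$C$.** If $N_\ell\subseteq N_k$, then $k\preceq\ell$.

**Proposition 1.** *Consider any design.*

*(a) If $B$ fails, every parameter value lies on a nonconstant continuous curve of parameter values with the same design and the same response distribution.*

*(b) Strict identifiability implies $B$ and $C$.*

Condition $A$ implies $C$, because $N_\ell\subseteq N_k$ gives $p_\ell\in N_k$. Our main result is that, under completeness, $B$ is the only further requirement.

**Theorem 1.** *Let $\mathcal E$ be any hierarchy and suppose that $A$ holds. The following are equivalent.*

*(i) Condition $B$ holds.*

*(ii) The design is strictly identifiable.*

*(iii) With the design known, at least one parameter value is isolated among the values that give its response distribution.*

*(iv) At every parameter value, every competitor with $\bar K\le K$, whatever its $\bar{\mathbf Q}$ and $\bar{\mathcal E}$, has $\bar K=K$, $\bar{\boldsymbol s}=\boldsymbol s$ and $\bar{\boldsymbol g}=\boldsymbol g$. After relabeling its attributes, it has $\bar{\boldsymbol t}=\boldsymbol t$, $\bar N_k=N_k$ for all $k$, and $\bar{\mathcal E}\subseteq\mathcal E$. If also $|\mathcal A(\bar{\mathcal E})|\le|\mathcal A(\mathcal E)|$, then $\bar{\mathcal E}=\mathcal E$.*

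Thus local, generic and strict identifiability coincide for complete designs. Part (iv) identifies $K$ as the smallest number of attributes that fits the distribution. It also improves Theorem S.3 of Lee and Gu (2023), which treats an unknown $\mathbf Q$-matrix and requires three ones in every sparsified column.

Both restrictions on the competitor in (iv) are needed. By (1), the distribution is unchanged if one attribute is split into two with the same column. It is also unchanged if $\mathbf Q$ is densified and the hierarchy is discarded.

The next proposition restates $B$ in terms of attribute types.

**Proposition 2.** *Under $A$, Condition $B$ is equivalent to the following two conditions together.*

- *$B_1$. The sparsified matrix measures each leaf, and each ancestor with exactly one immediate successor, at least twice. It measures each singleton at least three times.*
- *$B_2$. Distinct roots $k$ and $\ell$ have $N_k^\circ\ne N_\ell^\circ$.*

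For a linear hierarchy, this is the criterion of Lee and Gu (2023). With no hierarchy, it agrees with that of Gu and Xu (2019). In general $B_1$ is weaker than $B_0$, while $B_2$ extends $C_0$ from singletons to all roots. Both differences matter.

**Example 1 (an ancestor measured once).** Suppose that there is one root and that it has at least two immediate successors. The diamond hierarchy of Lee and Gu (2023) is an instance. Let $\mathbf Q$ consist of $\mathbf I_K$ and one row of ones. Then $B_0$ fails, but $B_1$ and $B_2$ hold, so these $K+1$ items identify the model. With unstructured proportions they do not, because a single item distinguishes students with no skills from those who have only the root.

**Example 2 (the missing case).** Let $\mathcal E=\{1\to3,\ 2\to3\}$, and let $\mathbf Q$ have rows

$$100,\quad 010,\quad 001,\quad 001,\quad 110 .$$

Conditions $A$, $B_0$ and $C_0$ hold, but $N_1^\circ=N_2^\circ=\{3,4,5\}$. Take $s_1=s_2=0.1$ and, with the remaining parameters held fixed, compare

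$$(t_1,t_2,g_1,g_2)=(0.5,\ 0.6,\ 0.30,\ 0.15)\quad\text{and}\quad(0.6,\ 0.5,\ 0.15,\ 0.30).$$

In both models, $R_1$ and $R_2$ are independent with mean $0.6$. The event $\{\alpha_1=\alpha_2=1\}$ has probability $0.3$ in both, with the same conditional law of $\mathbf R$. Hence $(R_1,R_2)$ also has the same law given the complement, where items 3–5 are independent guesses. The two response distributions are therefore equal, and $A$, $B_0$, $C_0$ are not sufficient as stated.

## 4 Identifiability of LCBNs with an Incomplete Q-matrix

### 4.1 An exact criterion without completeness

Completeness can be replaced by the following condition.

- **$A^\circ$.** Every item $j$ with $|D_j|\ge2$ satisfies at least one of the following: (1) another item $a$ has $D_a\subseteq D_j$; (2) item $j$ overlaps two items that do not overlap each other.

Alternative (1) describes the non-basis items of Gu and Xu (2020). Condition $A^\circ$ holds whenever each root has a pure item, so it is implied by $A$. For a hierarchy with one root, a single pure item is enough. It also holds whenever each row of $\mathbf Q$ occurs at least twice.

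**Theorem 2.** *Let $\mathcal E$ be any hierarchy and suppose that $A^\circ$ holds.*

*(a) The design is identifiable given the hierarchy if and only if $B$ holds.*

*(b) If $\mathbf Q$ is densified, the design is strictly identifiable if and only if $B$ and $C$ hold.*

**Example 3 (no pure items).** Let $K=4$ with no hierarchy, and let $\mathbf Q$ have rows $1100$, $0110$, $0011$, $1001$. Every item satisfies alternative (2), and $B$ and $C$ hold. The design is strictly identifiable, although each attribute is measured only twice. The unstructured model has ten distinguishable classes, and hence $9+8=17$ parameters for 15 free cell probabilities.

We can now say exactly when completeness is indispensable. Call a hierarchy *narrow* if its attributes form levels of successive sizes $2,\dots,2,1,\dots,1$, with $k\to\ell$ exactly when $k$ is in an earlier level than $\ell$. Either run of sizes may be empty.

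**Proposition 3.** *Every strictly identifiable design with hierarchy $\mathcal E$ satisfies $A$ if and only if $\mathcal E$ is narrow. For a narrow hierarchy, $A$ and $B$ are therefore necessary and sufficient among all $\mathbf Q$-matrices.*

### 4.2 The shortest identifiable test

Let $J^*(\mathcal E)$ be the least number of items in a strictly identifiable design with hierarchy $\mathcal E$. The *2-dimension* $\dim_2(\mathcal E)$ is the least $n\ge0$ for which there are sets $W_1,\dots,W_K\subseteq[n]$ such that $k\preceq\ell$ exactly when $W_\ell\subseteq W_k$ (Trotter, 1975).

**Theorem 3.** *For every hierarchy,*

$$\dim_2(\mathcal E)\le J^*(\mathcal E)\le\dim_2(\mathcal E)+4 .$$

A linear hierarchy has $\dim_2=K-1$ and $J^*=K+2$, so the constant cannot be lowered below three. With no hierarchy, the theorem of Sperner (1928) shows that $\dim_2$ is the least $n$ with $\binom n{\lfloor n/2\rfloor}\ge K$. In that case

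$$J^*=\log_2K+\tfrac12\log_2\log_2K+O(1),$$

whereas completeness alone requires $K$ items. For example, ten items identify a model with twenty attributes.

### 4.3 Arbitrary Q-matrices

Conditions $B$ and $C$ are always necessary, but without $A^\circ$ they need not suffice.

**Theorem 4.** *Deciding whether a design is strictly identifiable is coNP-hard, and so is deciding whether it is identifiable given the hierarchy. This holds even when $\mathbf Q$ is densified, $B$ and $C$ hold, and $\mathcal E$ is a disjoint union of linear hierarchies.*

The proof encodes a sign-balancing problem of the kind studied by Klee et al. (1984) for L-matrices.

## 5 Discussion

We have characterized identifiability of the LCBN-based DINA model for every hierarchy with a complete $\mathbf Q$-matrix, and for many incomplete ones. To apply the criterion, one densifies $\mathbf Q$, deletes the anchors and compares columns. The results concern population parameters. The short tests of Theorem 3 need not classify individual students well, and we have not studied the sample sizes they require.

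Some questions remain open. Theorem 2(b) assumes a densified $\mathbf Q$-matrix, and we have no exact criterion for recovering the hierarchy from a general incomplete one. We also do not know whether the best constant in Theorem 3 is three or four. Finally, main-effect and all-effect measurement models do not satisfy (2), so they call for a different argument.

---

# Supplementary Material

Section S.1 proves three lemmas that compare a model with a competitor. Sections S.2 and S.3 prove the results of Sections 3 and 4. The proofs use two published results.

- **FKG inequality** (Fortuin et al., 1971). Let $\nu$ be a positive probability mass function on $\{0,1\}^n$ with $\nu(z\vee z')\nu(z\wedge z')\ge\nu(z)\nu(z')$ for all $z,z'$. Then any two increasing functions have nonnegative covariance under $\nu$.
- **Set splitting** (due to Lovász; Garey and Johnson, 1979, problem SP4). Given a family of subsets of a finite set $U$, each of size at least two, it is NP-complete to decide whether some map $U\to\{-1,1\}$ is nonconstant on every member.

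## S.1 Auxiliary lemmas

Fix a model and a competitor. Put $\bar X_S=\prod_{j\in S}(R_j-\bar g_j)$ and $\bar F(S)=\mathbb E\bar X_S$, so that (2) also holds with bars. Put $w_k=-\log t_k>0$.

**Lemma S.1.** *Suppose that $\bar g_j=g_j$ for all $j$ in a set $T\subseteq[J]$.*

*(a) For every $W\subseteq T$ with $|W|\ge2$,*

$$\sum_{k:\,N_k\cap T=W}w_k=\sum_{k:\,\bar N_k\cap T=W}\bar w_k .$$

*(b) For $j\notin T$ and $S\subseteq T$, the two models have the same value of*

$$h_j(S)=g_j+c_j\prod_{k\in D_j:\,N_k\cap S=\varnothing}t_k .$$

*(c) Suppose also that $\bar K\le K$, and that the sets $N_k\cap T$ are distinct and each have at least two elements. Then $\bar K=K$, $\bar{\boldsymbol s}=\boldsymbol s$, $\bar{\boldsymbol g}=\boldsymbol g$, and some permutation $\pi$ satisfies $\bar N_k=N_{\pi(k)}$ and $\bar t_k=t_{\pi(k)}$ for all $k$.*

**Proof.** (a) For $S\subseteq T$ we have $X_S=\bar X_S$, so $F(S)=\bar F(S)$. With $x_j=\mathbb 1(j\notin S)$, equation (2) reads

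$$\log F(S)=\sum_{j\in T}(1-x_j)\log c_j+\sum_kw_k\Big(\prod_{j\in N_k\cap T}x_j-1\Big).$$

A multilinear polynomial is determined by its values on $\{0,1\}^T$. Comparing the coefficients of $\prod_{j\in W}x_j$ proves (a).

(b) By (2), both values equal $\mathbb E(R_jX_S)/\mathbb EX_S$.

(c) By (a), each of the $K$ sets $N_k\cap T$ occurs among the sets $\bar N_\ell\cap T$. Hence $\bar K=K$, and after relabeling, $\bar N_k\cap T=N_k\cap T$ and $\bar t_k=t_k$.

Fix $j\notin T$. Choose $k\in D_j\cup\bar D_j$ so that $W=N_k\cap T$ is minimal under inclusion. In either model, $k$ is the only member of $D_j\cup\bar D_j$ whose column misses $T\setminus W$, and no column misses $T$. Computing $h_j(T)-h_j(T\setminus W)$ in both models gives

$$c_j(1-t_k)\mathbb 1(k\in D_j)=\bar c_j(1-t_k)\mathbb 1(k\in\bar D_j).$$

At least one side is positive, so $\bar c_j=c_j$. Since $h_j(T)=g_j+c_j$, we obtain $\bar g_j=g_j$.

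Thus $\bar{\boldsymbol g}=\boldsymbol g$. Part (a), with $[J]$ in place of $T$, shows that the two models have the same columns. Their intersections with $T$ force $\bar N_k=N_k$. Finally, $F(\{j\})=\bar F(\{j\})$ gives $\bar c_j=c_j$ for every $j$. ∎

The next lemma constrains the competitor before any guessing parameter is known. For distinct items $a,b$ and a set $S\subseteq[J]\setminus\{a,b\}$, define

$$\rho(a,b\mid S)=\mathbb E(\bar X_S)\,\mathbb E(\bar X_SR_aR_b)-\mathbb E(\bar X_SR_a)\,\mathbb E(\bar X_SR_b).$$

**Lemma S.2.**

*(a) We have $\rho(a,b\mid S)\ge0$, with strict inequality exactly when some competitor column contains $a$ and $b$ and misses $S$. Moreover, the same pairs of items overlap in the two models.*

*(b) Let $a,b,j$ be distinct. Suppose that $j$ overlaps both $a$ and $b$, and that $D_a\cap D_b\subseteq D_j$. Then $\bar g_j\le g_j$, with equality exactly when $\bar D_a\cap\bar D_b\subseteq\bar D_j$.*

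*(c) Suppose that $a,b\in N_k$, that $\bar g_j\le g_j$ for all $j\in S$, and that $\bar g_j<g_j$ for all $j\in S\cap N_k$. Then some competitor column contains $a$ and $b$ and misses $S$.*

**Proof.** (a) Subtracting constants from $R_a$ and $R_b$ leaves $\rho$ unchanged. By (2) for the competitor,

$$\begin{aligned}\rho(a,b\mid S)&=\bar F(S)\bar F(S\cup\{a,b\})-\bar F(S\cup\{a\})\bar F(S\cup\{b\})\\&=\bar F(S)\bar F(S\cup\{a,b\})\Big(1-\prod_{k:\ a,b\in\bar N_k,\ \bar N_k\cap S=\varnothing}\bar t_k\Big).\end{aligned}$$

This proves the first claim. The same identity holds for the true model, with $X_S$ in place of $\bar X_S$. Taking $S=\varnothing$ shows that, in either model, two items overlap exactly when their covariance is positive.

(b) Let $\mu_j=\mathbb ER_j$, let $\gamma$ denote covariances, and let $\kappa$ be the mixed third central moment of $R_a,R_b,R_j$. Expanding the definition gives

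$$\rho(a,b\mid\{j\})=\psi(\mu_j-\bar g_j),\qquad \psi(y)=\gamma_{ab}\,y^2+\kappa y-\gamma_{aj}\gamma_{bj}.$$

Here $\gamma_{ab}\ge0$ and $\gamma_{aj}\gamma_{bj}>0$, so $\psi(y)/y$ is strictly increasing for $y>0$. Both $\mu_j-g_j$ and $\mu_j-\bar g_j$ are positive by (2).

Every true column that contains $a$ and $b$ also contains $j$. The identity in (a), applied to the true model, therefore gives $\psi(\mu_j-g_j)=0$. Applied to the competitor, it gives $\psi(\mu_j-\bar g_j)\ge0$, with equality exactly when $\bar D_a\cap\bar D_b\subseteq\bar D_j$. Monotonicity proves (b).

(c) Regard each $\xi_j$ as a function of $z\in\{0,1\}^K$ through (1), and put

$$\nu(z)=\frac{\mathbb P(Z=z)}{\bar F(S)}\prod_{j\in S}\big(g_j-\bar g_j+c_j\xi_j(z)\big).$$

All factors are nonnegative. By conditional independence, $\nu$ is a probability distribution and

$$\rho(a,b\mid S)=\bar F(S)^2c_ac_b\,\mathrm{Cov}_\nu(\xi_a,\xi_b).$$

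Each $j\in S$ with $\bar g_j=g_j$ fixes the coordinates in $D_j$ at one. By hypothesis, coordinate $k$ is not fixed. On the remaining coordinates $\nu$ is positive, and $\log\nu$ is an affine function plus

$$\sum_{j\in S:\ \bar g_j<g_j}\xi_j(z)\log\Big(1+\frac{c_j}{g_j-\bar g_j}\Big).$$

A product of coordinates satisfies $\xi(z\vee z')+\xi(z\wedge z')\ge\xi(z)+\xi(z')$. Hence the FKG inequality applies, also after conditioning on $Z_k=1$.

Let $\eta=\nu(Z_k=1)\in(0,1)$. Since $\xi_a\le Z_k$ and $\xi_b\le Z_k$,

$$\mathbb E_\nu(\xi_a\xi_b)\ge\eta\,\mathbb E_\nu(\xi_a\mid Z_k=1)\,\mathbb E_\nu(\xi_b\mid Z_k=1)=\frac{\mathbb E_\nu\xi_a\ \mathbb E_\nu\xi_b}{\eta}>\mathbb E_\nu\xi_a\ \mathbb E_\nu\xi_b .$$

So $\rho(a,b\mid S)>0$, and (a) completes the proof. ∎

**Lemma S.3.** *Suppose that $C$ holds, that $\bar K=K$, and that $\bar N_k=N_{\pi(k)}$ for a permutation $\pi$.*

*(a) If $\pi$ is the identity, then $\bar{\mathcal E}\subseteq\mathcal E$, with equality when $|\mathcal A(\bar{\mathcal E})|\le|\mathcal A(\mathcal E)|$.*

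*(b) If $\bar{\mathbf Q}=\mathbf Q$, and either $A$ holds or $\mathbf Q$ is densified, then $\pi$ is the identity.*

**Proof.** (a) If $k\to\ell$ belongs to $\bar{\mathcal E}$, then $N_\ell\subseteq N_k$, so it belongs to $\mathcal E$ by $C$. Hence $\mathcal A(\mathcal E)\subseteq\mathcal A(\bar{\mathcal E})$. Suppose that $k\to\ell$ lies in $\mathcal E\setminus\bar{\mathcal E}$. The pattern consisting of $\ell$ and its $\bar{\mathcal E}$-prerequisites then lies in $\mathcal A(\bar{\mathcal E})\setminus\mathcal A(\mathcal E)$.

(b) Under $A$ we have $q_{p_k,k}=1$, so $p_k\in\bar N_k=N_{\pi(k)}$ and $\pi(k)\preceq k$. If $\mathbf Q$ is densified, then $N_k\subseteq\bar N_k=N_{\pi(k)}$, and $C$ again gives $\pi(k)\preceq k$. A nontrivial cycle of $\pi$ would therefore give a cycle in $\mathcal E$. ∎

## S.2 Proofs of Theorem 1 and Propositions 1 and 2

**Proof of Proposition 1.** (a) Write $p_k$ for the anchor of $k$, when it exists. Then $\mathbb E(1-s_{p_k}-R_{p_k}\mid Z)=c_{p_k}(1-Z_k)$. For $S\subseteq O$ and any set $L$ of attributes with anchors, it follows that

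$$\mathbb E\Big[X_S\prod_{k\in L}(1-s_{p_k}-R_{p_k})\Big]=F(S)\prod_{k\in L}c_{p_k}(1-t_k)\,\mathbb 1(N_k\cap S=\varnothing).$$

The functions inside these expectations form a basis for the functions on $\{0,1\}^J$. The response distribution is therefore determined by the values $g_j$ for $j\in O$, the values $F(S)$ for $S\subseteq O$, and the values $s_{p_k}$ and $c_{p_k}(1-t_k)$.

Suppose that $B$ fails, and let $\tau$ be near one. Make one of the following changes.

- If $N_k^\circ=\varnothing$, multiply $t_k$ by $\tau$.
- If $N_k^\circ=\{j\}$, multiply $t_k$ by $\tau$, and divide $c_j$ by $\tau$ by changing $s_j$.
- If $N_k^\circ=N_\ell^\circ$ with $k\ne\ell$, multiply $t_k$ by $\tau$ and divide $t_\ell$ by $\tau$.

By (2), the change preserves $F(S)$ for all $S\subseteq O$. Now adjust the guessing parameters of the anchors to restore each $c_{p_k}(1-t_k)$. The parameter space is open, so this defines the required curve.

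(b) Part (a) shows that $B$ is necessary. Suppose that $B$ holds and $C$ fails. Define $\bar{\mathcal E}=\{k\to\ell:N_\ell\subsetneq N_k\}$. The columns are distinct, so $\bar{\mathcal E}$ strictly contains $\mathcal E$, and $\mathcal A(\bar{\mathcal E})\subseteq\mathcal A(\mathcal E)$. The design $(\mathbf Q,\bar{\mathcal E})$ has columns

$$\bar N_k=\bigcup_{\ell:\,N_\ell\subseteq N_k}\{j:q_{j,\ell}=1\}=N_k .$$

By (1), it gives the same distribution at the same $(\boldsymbol s,\boldsymbol g,\boldsymbol t)$. ∎

**Proof of Theorem 1.** Each of (ii) and (iv) leaves only finitely many competitors with the true design, and so implies (iii). Proposition 1(a) shows that (iii) implies (i).

Assume (i). Take the items $p_r$, for roots $r$, as anchors. Consider any competitor with $\bar K\le K$, and put

$$\Delta=\{j\in O:\bar g_j<g_j\},\qquad M=\{j\in[J]:\bar g_j>g_j\}.$$

We show that a nonempty $\Delta$ would force the competitor to have at least $K+1$ columns.

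*Step 1: $M$ contains only anchors, and $D_j$ contains exactly one root for each $j\in\Delta$.*

Let $j\in O$ and let $r\in D_j$ be a root. By $B$, there is $b\in N_r^\circ\setminus\{j\}$. Lemma S.2(b), with $a=p_r$, gives $\bar g_j\le g_j$.

If $D_j$ contains two roots, apply the same lemma with their anchors as $a$ and $b$. These overlap in neither model, by Lemma S.2(a), so $\bar g_j=g_j$.

*Step 2: if $p_r\in M$, then $\bar g_j=g_j$ for every $j\in N_r^\circ$.*

Suppose instead that some $j\in N_r^\circ$ lies in $\Delta$. We find distinct $a,b\in N_r^\circ$ with $D_a\cap D_b=\{r\}$.

If $D_j=\{r\}$, take $a=j$ and any other $b\in N_r^\circ$. Otherwise, let $k$ be minimal in $D_j\setminus\{r\}$. The set $D_j$ is closed under prerequisites and its only root is $r$, so $\mathrm{an}(k)=\{r,k\}$. By $B$, we have $N_k^\circ\subsetneq N_r^\circ$. Take $a=p_k$ and $b\in N_r^\circ\setminus N_k$.

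Lemma S.2(b), applied to the item $p_r$, now gives $\bar g_{p_r}\le g_{p_r}$. This contradicts $p_r\in M$.

*Step 3: constructing competitor columns.*

Let $k$ be any attribute and let $b\in N_k^\circ\setminus\{p_k\}$; such an item exists by $B$. Apply Lemma S.2(c) to the pair $p_k,b$, with $S$ the complement of $M\cup\{p_k,b\}\cup(N_k\setminus\Delta)$. Its hypotheses hold because $S\cap M=\varnothing$ and $S\cap N_k\subseteq\Delta$. We obtain a competitor column $G(k,b)$ such that

$$\{p_k,b\}\subseteq G(k,b)\subseteq M\cup\{p_k,b\}\cup(N_k\setminus\Delta)\subseteq M\cup N_k. \tag{S.1}$$

*Step 4: $G(k,b)\ne G(\ell,b')$ whenever $k\ne\ell$.*

Suppose that both equal $G$. Then $p_k,p_\ell\in G$.

If neither item is in $M$, then (S.1) gives $p_\ell\in N_k$ and $p_k\in N_\ell$. Thus $k\preceq\ell\preceq k$, which is impossible.

If both are in $M$, they are distinct anchors that overlap in the competitor. This contradicts Lemma S.2(a).

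By symmetry, the remaining case is $p_k\in M$ and $p_\ell\notin M$. Then $k$ is a root and $p_\ell\in N_k$, so $k\to\ell$. By $B$, there is $j\in N_k^\circ\setminus N_\ell$, and Step 2 gives $\bar g_j=g_j$.

We claim that $j\in G$. This is clear if $j=b$. Otherwise, the equality case of Lemma S.2(b) gives $\bar D_{p_k}\cap\bar D_b\subseteq\bar D_j$, so every competitor column containing $p_k$ and $b$ contains $j$. However, $G\subseteq M\cup N_\ell$ by (S.1), and $j$ lies in neither set. This is a contradiction.

*Step 5: conclusion.*

Suppose that $j\in\Delta$. Let $r$ be the root in $D_j$, and choose $b\in N_r^\circ\setminus\{j\}$. By (S.1), $G(r,j)$ contains $j$ and $G(r,b)$ does not. Step 4 supplies $K-1$ further distinct columns, one for each other attribute. This contradicts $\bar K\le K$.

Hence $\Delta=\varnothing$, and $\bar g_j=g_j$ on $O$ by Step 1. Lemma S.1(c) with $T=O$, followed by Lemma S.3(a), gives (iv). When $\bar{\mathbf Q}=\mathbf Q$, Lemma S.3(b) shows that no relabeling is needed. This gives (ii). ∎

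**Proof of Proposition 2.** For a leaf or singleton $k$, the sparsified column is $N_k$. Deleting the anchors removes one item from a singleton's column and none from a leaf's. Every other attribute precedes a leaf, so its column contains that leaf's column. Thus all the sets $N_k^\circ$ have at least two elements exactly when the requirements of $B_1$ on leaves and singletons hold.

Now suppose that $N_k^\circ=N_\ell^\circ$, where $k\ne\ell$ and $\ell$ is not a root. Then $p_\ell\in N_k$, so $k\to\ell$. Moreover $k$ is a root, since otherwise the same argument gives $\ell\to k$. Every item other than $p_k$ that needs $k$ also needs $\ell$. So only $p_k$ measures $k$ in the sparsified matrix. Considering the item $p_m$ for each successor $m$ of $k$ gives $\ell\preceq m$, so $\ell$ is the only immediate successor of $k$.

Conversely, suppose that a root $k$ is measured once in the sparsified matrix and has a unique immediate successor $\ell$. Every item of $N_k^\circ$ then needs a successor of $k$, and hence needs $\ell$. Thus $N_k^\circ=N_\ell^\circ$.

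The only other possible coincidences are between two roots, and these are exactly what $B_2$ excludes. ∎

## S.3 Proofs of Theorems 2, 3, 4 and Proposition 3

We use the following observation. If $\mathbf Q$ is densified and $\bar{\mathbf Q}=\mathbf Q$, then $\bar D_j$ is the closure of $D_j$ under $\bar{\mathcal E}$-prerequisites. Consequently,

$$D_a\subseteq D_j\quad\Longrightarrow\quad\bar D_a\subseteq\bar D_j. \tag{S.2}$$

This implication also holds whenever the competitor has the true design.

**Proof of Theorem 2.** Necessity follows from Proposition 1. For sufficiency, take a competitor allowed by the relevant part of Definition 1, and let $j\in O$. A pure item in $O$ satisfies alternative (1) of $A^\circ$, with its attribute's anchor as $a$. So $j$ satisfies (1) or (2).

Under (2), the two items overlap in neither model, and Lemma S.2(b) gives $\bar g_j=g_j$.

Under (1), we claim that some $b\notin\{a,j\}$ overlaps $a$. Otherwise, every $k\in D_a$ has $N_k=\{a,j\}$. The columns are distinct, so $D_a=\{k\}$ for a single $k$. One of $a,j$ is then an anchor, which gives $|N_k^\circ|\le1$ and contradicts $B$. The item $b$ also overlaps $j$, so Lemma S.2(b) and (S.2) give $\bar g_j=g_j$.

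Lemma S.1(c) now applies with $T=O$. In part (a), $\bar N_k=N_k$ and the columns are distinct, so $\pi$ is the identity. In part (b), Lemma S.3 finishes the proof. ∎

**Proof of Proposition 3.** Put $U_m=\{\ell:m\not\preceq\ell\}$, which is closed under prerequisites. Consider the following property:

$$(\ast)\qquad\text{for every }k,\ \text{the set }[K]\setminus\mathrm{an}(k)\text{ is empty or has a least element.}$$

Equivalently, each $\mathrm{an}(k)$ equals $[K]$ or some $U_m$.

Assume $(\ast)$ and take a strictly identifiable design, so that $B$ and $C$ hold. If $\mathrm{an}(k)=[K]$, any item in the nonempty set $N_k$ serves as $p_k$. If $\mathrm{an}(k)=U_m$, then $m\not\preceq k$, and $C$ supplies $j\in N_k\setminus N_m$. This item satisfies $\mathrm{an}(k)\subseteq D_j\subseteq U_m$. Hence $A$ holds.

Suppose next that $(\ast)$ fails at $k$. Let $\mathbf Q$ have three copies of each nonempty row among $[K],U_1,\dots,U_K$. This matrix is densified and satisfies $A^\circ$. If $m\not\preceq\ell$, the items with row $U_m$ lie in $N_\ell\setminus N_m$. At least two copies of each row belong to $O$, so both $B$ and $C$ hold. By Theorem 2 the design is strictly identifiable, yet no row equals $\mathrm{an}(k)$.

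It remains to show that $(\ast)$ describes the narrow hierarchies. In a narrow hierarchy, if $k$ shares its level with $k'$, then $k'$ is the least element of $[K]\setminus\mathrm{an}(k)$. If $k$ is alone in its level, that set is a chain or is empty. So $(\ast)$ holds.

Conversely, assume $(\ast)$. Let $L_1$ be the set of roots, and let $L_i$ be the set of minimal attributes left after removing the earlier levels. Suppose inductively that each attribute in a level before $L_i$ precedes all attributes in later levels. For $k\in L_i$, the set $[K]\setminus\mathrm{an}(k)$ consists of $L_i\setminus\{k\}$ and all later levels. The elements of $L_i\setminus\{k\}$ are minimal in it, so $|L_i|\le2$.

If $L_i=\{k,k'\}$, then $k'$ is its least element and precedes all later levels. By symmetry, so does $k$. If $L_i=\{k\}$, then $k$ is the only minimal remaining attribute and precedes all later levels. In this case $(\ast)$ also gives $|L_{i+1}|\le1$. Hence $\mathcal E$ is narrow.

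The last assertion of the proposition follows from Theorem 1. ∎

**Proof of Theorem 3.** A strictly identifiable design satisfies $C$. Its columns then obey $k\preceq\ell\iff N_\ell\subseteq N_k$, which proves the lower bound.

For the upper bound, let $n=\dim_2(\mathcal E)$, take sets $W_k\subseteq[n]$ as in the definition, and fix a root $r$. Use the items $[n]\cup\{u,v,p,z\}$, and let $\mathbf Q$ have columns

$$N_k=\begin{cases}[n]\cup\{u,v,p\},&k=r,\\ W_k\cup\{u,v\},&r\to k,\\ W_k\cup\{u,v,z\},&\text{otherwise.}\end{cases}$$

Omit $z$ if it lies in no column. We check that $k\preceq\ell\iff N_\ell\subseteq N_k$.

- Let $k,\ell\neq r$. If $k\preceq\ell$, then $W_\ell\subseteq W_k$, and $z\in N_\ell$ implies $z\in N_k$ by transitivity. Conversely, $N_\ell\subseteq N_k$ gives $W_\ell\subseteq W_k$.
- Let $k=r\ne\ell$. Then $N_\ell\subseteq N_r$ exactly when $z\notin N_\ell$, that is, when $r\to\ell$.
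- Let $\ell=r\neq k$. Both sides are false, since $r$ is a root and $p\notin N_k$.

So $\mathbf Q$ is densified and $C$ holds.

Take a competitor with $\bar{\mathbf Q}=\mathbf Q$, and put $T=[n]\cup\{u,v\}$. For $j\in T$, we have $D_p=\{r\}\subseteq D_j$. Apply Lemma S.2(b) and (S.2), with $a=p$ and $b\in\{u,v\}\setminus\{j\}$, to get $\bar g_j=g_j$.

The sets $N_k\cap T$ all contain $u$ and $v$. They are distinct, because the $W_k$ are distinct and $W_k=[n]$ would imply $k\preceq r$. Lemmas S.1(c) and S.3 give strict identifiability. ∎

**Proof of Theorem 4.** Given subsets $V_1,\dots,V_m$ of a finite set $V$, call $\sigma:V\to\{-1,0,1\}$ *balanced* if, on each $V_i$, it either vanishes or takes both nonzero values.

*Step 1: deciding whether a nonzero balanced map exists is NP-hard.*

Take a set-splitting instance on $U$, with $|U|\ge2$. Form $V$ by adding an element $x'$ for each $x\in U$. To the given family, add the sets $\{x,x'\}$ and $\{x,y,y'\}$ for all distinct $x,y\in U$.

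For a balanced map, the pairs force $\sigma_{x'}=-\sigma_x$. The triples then say that $\sigma_y=0$ implies $\sigma_x=0$. Hence the nonzero balanced maps correspond exactly to the splittings. In this family, each set has at least two elements and each element lies in at least two sets.

*Step 2: the design.*

Let $T=[3m]$, taken disjoint from $V$. Put $W_i=[3i]$, with $W_0=\varnothing$. The items are $T\cup V$, and the attributes are the pairs $(i,x)$ with $x\in V_i$. Set

$$N_{(i,x)}=W_i\cup\{x\},\qquad (i',x)\to(i,x)\ \text{ whenever } i'>i,$$

and let $\mathbf Q$ have these columns. The construction takes polynomial time. The matrix is densified, $\mathcal E$ is a disjoint union of linear hierarchies, there are no pure items, and $B$ and $C$ hold.

*Step 3: if no nonzero balanced map exists, the design is strictly identifiable.*

Take a competitor with $\bar{\mathbf Q}=\mathbf Q$. The items of $T$ come in identical triples, so Lemma S.2(b) gives $\bar g_j=g_j$ on $T$.

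Each competitor column is a nonempty union of true columns. By Lemma S.2(a), it cannot contain two elements of $V$. It is therefore itself a true column.

Let $w_{i,x}$ be the sum of $w_k$ over attributes with column $W_i\cup\{x\}$, and define $\bar w_{i,x}$ likewise. Both are zero when $x\notin V_i$. Lemma S.1(a) gives

$$\sum_{x\in V_i}(\bar w_{i,x}-w_{i,x})=0,\qquad i\in[m]. \tag{S.3}$$

Lemma S.1(b), with $S=T\setminus W_i$, gives for $0\le i\le m$

$$\theta_{x,i}:=g_x+c_x\exp\Big(-\sum_{i'\le i}w_{i',x}\Big)=\bar g_x+\bar c_x\exp\Big(-\sum_{i'\le i}\bar w_{i',x}\Big). \tag{S.4}$$

For $\theta>\max(g_x,\bar g_x)$, put $\phi_x(\theta)=\log\{(\theta-g_x)/(\theta-\bar g_x)\}$. Equation (S.4) implies

$$\bar w_{i,x}-w_{i,x}=\phi_x(\theta_{x,i})-\phi_x(\theta_{x,i-1}). \tag{S.5}$$

Let $\sigma_x=\mathrm{sign}(\bar g_x-g_x)$. The derivative of $\phi_x$ has sign $-\sigma_x$, and $\theta_{x,i}<\theta_{x,i-1}$ for $x\in V_i$. Thus (S.5) has sign $\sigma_x$ for $x\in V_i$. By (S.3), $\sigma$ is balanced, and hence zero.

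So $\bar{\boldsymbol g}=\boldsymbol g$. Lemma S.1(c), applied to all items, and Lemma S.3 give strict identifiability.

*Step 4: if a nonzero balanced map $\sigma$ exists, the design is not identifiable even given the hierarchy.*

For each $i$, choose numbers $\beta_{i,x}$, $x\in V_i$, that have signs $\sigma_x$ and sum to zero. Give the items of $T$ the same parameters in two models. For $x\in V$, set

$$s_x=\bar s_x=g_x=\tfrac14,\qquad\bar g_x=\tfrac14+\tfrac18\sigma_x,\qquad\theta_{x,0}=\tfrac34 .$$

Define $\theta_{x,i}$ recursively. If $x\notin V_i$, put $\theta_{x,i}=\theta_{x,i-1}$. Otherwise, choose $\theta_{x,i}$ strictly between $\max(g_x,\bar g_x)$ and $\theta_{x,i-1}$ so that

$$\phi_x(\theta_{x,i})-\phi_x(\theta_{x,i-1})=\beta_{i,x}.$$

If $\sigma_x=0$, any such point works. If $\sigma_x\neq0$, a solution exists because $\sigma_x\phi_x(\theta)\to\infty$ at the left endpoint.

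Equation (S.4) now defines positive weights $w_{i,x}$ and $\bar w_{i,x}$ for $x\in V_i$. We thus have two valid parameter values, which differ because $\sigma\ne0$. By (S.5), they satisfy (S.3).

For $S\subseteq T$, let $i(S)$ be the largest $i\ge0$ with $W_i\cap S=\varnothing$. The sets $D_x$, $x\in V$, are pairwise disjoint. Hence, for every $V'\subseteq V$,

$$\mathbb E\Big[X_S\prod_{x\in V'}R_x\Big]=\prod_{j\in S}c_j\cdot\exp\Big(-\sum_{i>i(S)}\sum_{x\in V_i}w_{i,x}\Big)\cdot\prod_{x\in V'}\theta_{x,i(S)} .$$

By (S.3) and (S.4), these moments agree in the two models, and they determine the response distribution.

Thus, in either sense of Definition 1, the design is identifiable exactly when the set-splitting instance has no solution. ∎
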